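# Conservation Is Not Enough: Entropic Equilibrium and Eventual Collapse in Self-Predictive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive methods such as BYOL and SimSiam train an encoder to predict its own output, an objective that collapsed representations solve perfectly. A standard explanation of why they avoid collapse is a conservation law: with a stop-gradient and an optimal predictor, the Gram matrix of a linear encoder is constant in continuous time. Whether this guarantee survives sampling at a constant learning rate $\eta$ has remained open. We show, for Gaussian data, that it does not. On the time scale $\eta^{-2}$, when the views share as many directions as the encoder has features, gradient noise erases the initial Gram matrix. It also creates a restoring force, which drives the representation kernel to a unique full-rank equilibrium law. This protection is temporary. With at least three features and a generic positive definite correlation between the views, the encoder collapses to rank one almost surely, from every initialization and however small $\eta$ is. The expected onset time is polynomial in $1/\eta$, and the collapse is then doubly exponential.

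## 1 Introduction

Learning by predicting one's own representation is common in vision [1, 2] and in reinforcement learning [3, 4]. Its success is puzzling, because nothing in the loss rewards keeping the features distinct. Ref. [3] gave an influential explanation. If the predictor is optimal and no gradient passes through the target, the mean update of a linear encoder $\Phi$ is orthogonal to its columns. The associated differential equation therefore conserves $\Phi^\top\Phi$, and features that start orthonormal stay orthonormal. Later analyses build on this law [4, 5].

The algorithm itself takes finite steps on sampled data. Ref. [3] studied finite learning rates numerically, with the expectation that the features remain nearly orthogonal when the rate is small. This leaves a basic question:

> *Does self-predictive learning avoid collapse at a small, constant learning rate?*

A conservation law cannot answer this question, since it supplies no force that would correct accumulated errors. The answer is decided by the terms that the differential equation discards.

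**Contributions.** We keep the stop-gradient and the exactly optimal predictor, restore sampling and discrete time, and:

1. Derive the diffusion that replaces the conservation law on the time scale $\eta^{-2}$ (Section 3).
2. Prove that this diffusion repairs nearly collapsed encoders and has a unique equilibrium, independent of the initialization (Section 4).
3. Prove that the discrete algorithm nevertheless collapses to rank one, in expected time polynomial in $1/\eta$ (Section 5).

The third result answers the question in the negative. All proofs are in the appendix.

## 2 Related Work

**Non-Collapse in Self-Predictive Learning.** Ref. [6] analyzed linear BYOL and SimSiam in continuous time and proposed setting the predictor directly from feature statistics. Ref. [3] proved the conservation law for tabular states. It was extended to linear encoders of histories in Ref. [4] and to action-conditional predictors in Ref. [5]. These guarantees concern the mean dynamics. Our model has the same mean dynamics as Ref. [3] with uniform states and symmetric transitions, but its samples are Gaussian. We measure collapse by the singular values of the encoder, as in the study of dimensional collapse [7]. To our knowledge, neither an equilibrium law nor a collapse theorem was known for the sampled algorithm.

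**Noise and Parameter Symmetry.** Discretization and noise break the conservation laws of gradient flow [8]. Refs. [9, 10] showed that the resulting second-order drift, called an entropic force in Ref. [10], selects a balanced point on each noncompact symmetry orbit and removes dependence on the initialization. We use this second-order computation along an orbit in Lemma 1. The selection theorem of Ref. [10] concerns minima of a modified loss, and does not apply to a stop-gradient update. In our setting the drift alone need not be confining, and the proof must use the fluctuations as well. Diffusion limits on a manifold of fixed points go back to Ref. [11] and were applied to SGD in Ref. [12]. Theorem 1 is a limit of this type, for which we give a direct proof.

## 3 Effective Dynamics of Self-Predictive Learning

At each step the learner receives a fresh pair of views

$$x\sim N(0,I_d),\qquad x'=Tx+\xi,\qquad \xi\sim N(0,\Sigma),$$

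where $\xi$ is independent of $x$. The encoder is a full-rank matrix $\Phi\in\mathbb R^{d\times k}$ with $2\le k\le d$. We make the following assumption throughout.

**Assumption 1.** $\Sigma$ is positive definite. $T$ is symmetric and positive semidefinite, has rank at least $k$, and has distinct nonzero eigenvalues.

The loss is $\frac12\|P^\top\Phi^\top x-\mathrm{sg}(\Phi^\top x')\|^2$, where sg is the stop-gradient. The predictor minimizing the expected loss is $P=\Phi^+T\Phi$, with $\Phi^+$ the pseudoinverse. The algorithm recomputes this predictor and takes a stochastic step on the encoder:

$$\Phi_{t+1}=\Phi_t+\eta\,x_t\big(\Phi_t^\top x_t'-P_t^\top\Phi_t^\top x_t\big)^\top P_t^\top. \tag{1}$$

Let $\Pi$ be the orthogonal projector onto the column space of $\Phi$. The mean dynamics is

$$\dot\Phi=(I-\Pi)T\Phi P^\top. \tag{2}$$

Thus $\Phi^\top\dot\Phi=0$, which is the conservation law of Ref. [3].

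Write $s_1\ge\dots\ge s_k$ for the singular values of $\Phi$ and $\kappa=s_1/s_k$ for its condition number. All of these are constant under Eq. (2). Eq. (1) commutes with rescaling $\Phi$, so renormalizing the encoder after each step does not affect any ratio of singular values.

We first consider $\operatorname{rank}T=k$. In an eigenbasis of $T$, write

$$T=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix},\qquad \Phi=\begin{pmatrix}R\\N\end{pmatrix},$$

and let $\Sigma_1$ be the upper-left $k\times k$ block of $\Sigma$. The encoders with $N=0$ have learned the correct subspace. They are fixed points of Eq. (2), and they form one orbit of the transformations $\Phi\mapsto\Phi A$, $A\in GL(k)$. On this orbit, define

$$P=R^{-1}\Lambda R,\qquad H=PP^\top,\qquad Q=PR^\top\Sigma_1RP^\top.$$

Let $\mathcal X_R(Y)$ denote the solution $X$ of $HX+XH=Y$.

**Theorem 1.** (Effective Diffusion) *Let $\operatorname{rank}T=k$ and $d\ge k+2$. Suppose that the initial encoder tends to $(R_0^\top,0)^\top$ as $\eta\to0$, with $R_0$ invertible. Then, on bounded intervals of $\tau$, the process $\Phi_{\lfloor\tau/\eta^2\rfloor}$ converges in law to $(R_\tau^\top,0)^\top$, where*

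$$\mathrm dR=\mathrm dB\,\Sigma_1^{1/2}RP^\top+(d-k)\,R^{-\top}\mathcal X_R(Q)H\,\mathrm d\tau \tag{3}$$

*and $B$ is a $k\times k$ matrix of independent Brownian motions. The solution exists and is invertible for all $\tau$.*

The drift comes from the $d-k$ unpredictable input directions. Their weights fluctuate near zero, and each relaxation of a fluctuation transfers weight into $R$.

## 4 Emergence of an Entropic Equilibrium

The matrix $G=RR^\top$ is the representation kernel: it gives the inner products between encoded inputs. Define

$$\hat G=G/\operatorname{Tr}G,\qquad M=G^{-1}\Lambda G,\qquad F=-\log\det\hat G.$$

The function $F$ measures collapse, because

$$2\log\kappa\le F\le2(k-1)\log\kappa+k\log k. \tag{4}$$

Let $\mathcal L$ be the generator of Eq. (3). Below, $C$ and $c$ are positive constants that depend only on $T,\Sigma,d,k$ and may change from line to line.

**Lemma 1.** (Entropic Force) *Under Eq. (3),*

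$$\mathcal L\log\det G=(d-k-1)\operatorname{Tr}(M\Sigma_1M^\top),\qquad \mathcal L\log\operatorname{Tr}G\le C\|M\|_F.$$

*In particular, $\mathcal LF\le C-c\|M\|_F^2$ if $d\ge k+2$.*

Noise inflates the volume of the representation at a rate quadratic in $M$, and its overall size at a rate at most linear in $M$. A large $M$ therefore opposes collapse.

This force alone is not sufficient. If $G$ commutes with $\Lambda$, then $M=\Lambda$, however ill-conditioned $G$ is. The second ingredient is that near collapse $M$ fluctuates so quickly that it cannot remain small.

**Theorem 2.** (Entropic Equilibrium) *Let $\operatorname{rank}T=k$ and $d\ge k+2$. Under Eq. (3), $\hat G_\tau$ is a Markov process on the positive definite matrices of unit trace. It has a unique stationary law $\pi$. This law has a positive density and satisfies $\pi(\kappa>r)\le Cr^{-c}$. From any initial condition,*

$$\|\mathrm{Law}(\hat G_\tau)-\pi\|_{\rm TV}\le C\kappa_0^Ce^{-c\tau}.$$

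An orthonormal initialization is thus forgotten on the scale of $\eta^{-2}$ steps. Conversely, in the limit $\eta\to0$, a nearly collapsed encoder is repaired in $O(\eta^{-2}(1+\log\kappa_0))$ steps, whereas Eq. (2) would keep it nearly collapsed forever.

Some condition on the eigenvalues is necessary. If $\Lambda=\lambda I$ and $\Sigma_1=\sigma^2I$, then $M$ is constant and $\kappa$ grows exponentially under Eq. (3) (Appendix A.3).

## 5 Collapse at Arbitrarily Small Learning Rates

Theorems 1 and 2 send $\eta$ to zero before sending time to infinity. At a fixed learning rate, the outcome is the opposite.

For $k\ge3$, let $\varphi>1$ be the positive root of

$$\varphi^{k-1}=\varphi^{k-2}+\dots+\varphi+1.$$

For $k=3$ this is the golden ratio. Define the *onset of collapse* $t_*$ as the smallest integer $t_*\ge0$ such that

$$\frac{s_2(\Phi_t)}{s_1(\Phi_t)}\le\exp\big(-\varphi^{\,t-t_*}\big)\qquad\text{for all }t>t_*,$$

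with $t_*=\infty$ if there is none. Let $U_t$ be an orthonormal basis of the column space of $\Phi_t$.

**Theorem 3.** (Eventual Collapse) *Let $k\ge3$ and $0<\eta\le1/2$, and run Eq. (1) from any full-rank $\Phi_0$.*

1. *If $T$ is positive definite, then $t_*<\infty$ almost surely, and $\mathbb E\,t_*\le\eta^{-C}$.*
2. *If $T$ is singular, then almost surely either $t_*<\infty$ or $\lambda_{\min}(U_t^\top TU_t)\to0$.*

In the last alternative, some learned direction loses all correlation across the two views. In neither case does the algorithm maintain $k$ well-conditioned, predictive features.

The collapse is an overshoot of the restoring force. For an ill-conditioned encoder, the optimal predictor typically has norm of order $\kappa$, so the update has size $\eta s_1^2/s_k$. When this exceeds $s_1$, the update becomes the new leading singular component and pushes the old components down by one position. The growth rates $\Delta_t=\log\big(s_1(\Phi_t)/s_1(\Phi_{t-1})\big)$ then satisfy

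$$\Delta_{t+1}\ge\Delta_t+\dots+\Delta_{t-k+2}-\log(1/\eta)-(\text{random error}).$$

For $k\ge3$, this generalized Fibonacci recursion diverges once $\kappa$ passes a threshold polynomial in $1/\eta$. The proof makes the recursion rigorous and shows that noise reaches the threshold in polynomial time.

## 6 Conclusion

The conservation law of self-predictive learning does not protect the sampled algorithm at a constant learning rate. Noise replaces it by an equilibrium that is independent of the initialization, and finite steps eventually destroy that equilibrium. A stop-gradient and an optimal predictor are therefore not sufficient to prevent collapse.

Our results concern linear encoders, Gaussian views, one sample per step and an unregularized optimal predictor. The equilibrium is proved for $\operatorname{rank}T=k$, and the polynomial time bound for positive definite $T$. The exponent in that bound depends on the problem and may be large. We have not treated two features at a fixed learning rate, where the recursion is marginal. The overshoot relies on an unbounded predictor, so a natural next question is whether predictor regularization or a moving-average target can remove it while keeping the restoring force.

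## A Theory

### A.1 Preliminaries

The symbol $\|\cdot\|$ is the Euclidean or operator norm. A prime on $\Phi$, or on a function of $\Phi$, denotes its value after one step. One-step probabilities are conditional on the current encoder. Subscripts on constants indicate additional dependence.

Define

$$e=T(I-\Pi)x+\xi,\qquad q=P\Phi^\top e,\qquad M=(\Phi\Phi^\top)^+T\Phi\Phi^\top,\qquad m=Me.$$

On the orbit $N=0$, the nonzero block of $M$ is the matrix of Section 4. The residual in Eq. (1) equals $\Phi^\top e$. The vector $m$ lies in the column space of $\Phi$ and satisfies $\Phi^\top m=q$. Therefore

$$\Phi'=\Phi+\eta xq^\top=(I+\eta xm^\top)\Phi. \tag{5}$$

The following properties hold uniformly in $\Phi$:

- The pair $(x,e)$ is a centered Gaussian with covariance between $cI$ and $CI$.
- Given $e$, the vector $x$ is Gaussian with covariance at least $cI$.
- The projection $\Pi x$ is independent of $e$.

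The matrix determinant lemma gives

$$\frac{\det(\Phi'^\top\Phi')}{\det(\Phi^\top\Phi)}=(1+\eta x^\top m)^2+\eta^2\|(I-\Pi)x\|^2\|m\|^2. \tag{6}$$

Hence all iterates have full rank almost surely.

We use four standard results.

**(R1)** [13, Theorem 7.4.1] Suppose a diffusion has continuous coefficients and a well-posed martingale problem. A sequence of processes with converging initial laws converges to it if the following holds up to exit from each compact set: the largest jumps of the processes and their compensators vanish in mean square, and the accumulated conditional drifts and covariances differ from the integrals of the coefficients by errors that vanish uniformly in probability.

**(R2)** [14, Theorems 2.1 and 6.1] Consider a smooth elliptic diffusion on a connected open set. Suppose a smooth $W\ge c$ has compact sublevel sets and satisfies $\mathcal LW\le-cW+C$. Then the diffusion does not explode, has a unique stationary law $\pi$ with $\pi(W)<\infty$, and is within $CW(\text{initial state})e^{-c\tau}$ of $\pi$ in total variation. The irreducibility hypotheses hold because such a diffusion has a positive continuous transition density.

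**(R3)** [15] If $p$ is a nonzero polynomial of degree at most $j$ in a nondegenerate Gaussian vector, then $\Pr\big(|p|\le\delta(\mathbb Ep^2)^{1/2}\big)\le C_j\delta^{1/j}$.

**(R4)** [16, Sections 2.2 and 2.6] Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity.

### A.2 Proof of Theorem 1

Global existence is proved in A.4, which does not use this subsection. By localization, we may stop the chain when $R$ leaves a compact subset of $GL(k)$ or $\|N\|_F$ exceeds a small constant. In this proof, constants may also depend on that region and on the time horizon.

**The transverse weights stay small.** Eq. (2) gives $\mathbb E[N'-N]=-\eta NPP^\top$, and $PP^\top\succeq cI$ in the region. All moments of $xq^\top$ are bounded there. Taylor's formula and Young's inequality give

$$\mathbb E\|N'\|_F^6\le(1-c\eta)\|N\|_F^6+C\eta^4.$$

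By the maximal inequality for supermartingales, $\sup_{t\le\tau/\eta^2}\|N_t\|_F\to0$ in probability for the stopped chain. The same recursion bounds the sixth moment before stopping by $e^{-c\eta t}\|N_0\|_F^6+C\eta^3$. Summing over the steps $t\le\tau/\eta^2$ before stopping,

$$\mathbb E\sum_t\big(\eta\|N_t\|^3+\eta^2\|N_t\|+\eta^3\big)\le C(\|N_0\|+\sqrt\eta)\to0. \tag{7}$$

**Moments of one step.** Let $H$ and $Q$ be evaluated at $(R,0)$. Since

$$I-R(\Phi^\top\Phi)^{-1}R^\top=R^{-\top}N^\top NR^{-1}+O(\|N\|^4),$$

Eq. (2) gives

$$\mathbb E[R'-R]=\eta R^{-\top}N^\top NH+O(\eta\|N\|^3),\qquad \mathbb E[N'-N]=-\eta NH+O(\eta\|N\|^2).$$

At $N=0$, the vector $q=P\Phi^\top\xi$ is independent of $x$ and has covariance $Q$. Hence

$$\mathbb E\big[(\Phi'-\Phi)_{ia}(\Phi'-\Phi)_{jb}\big]=\eta^2\delta_{ij}Q_{ab}+O(\eta^2\|N\|).$$

**Removing the fast drift.** Define

$$\tilde R=R+R^{-\top}\mathcal X_R(N^\top N)H,$$

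with the correction smoothly cut off outside a neighborhood of the region. Because $\mathcal X_R(HN^\top N+N^\top NH)=N^\top N$, the first-order drift of the correction cancels the drift of $R$. Its second derivative in $N$ gives

$$\mathbb E[\tilde R'-\tilde R]=\eta^2(d-k)R^{-\top}\mathcal X_R(Q)H+O(\eta\|N\|^3+\eta^2\|N\|+\eta^3).$$

The covariance of this increment is $\eta^2\delta_{ij}Q_{ab}+O(\eta^2\|N\|+\eta^3)$, and its fourth moment is $O(\eta^4)$. Also, $\tilde R-R\to0$ uniformly in probability. Eq. (7) and (R1) now give convergence to Eq. (3). ∎

### A.3 Proof of Lemma 1

Let $S=R^\top R$, which has the same eigenvalues as $G$. The drift of Eq. (3) contributes $(d-k)Q$ to the drift of $S$, and the Itô term contributes $kQ$. Since $RP^\top R^{-1}=M^\top$,

$$\mathrm dS=R^\top(\mathrm dJ+\mathrm dJ^\top)R+d\,Q\,\mathrm d\tau,\qquad \mathrm dJ=\mathrm dB\,\Sigma_1^{1/2}M^\top. \tag{8}$$

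We have $\operatorname{Tr}(S^{-1}Q)=\operatorname{Tr}(M\Sigma_1M^\top)$ and

$$\tfrac12\operatorname{Tr}\big[(\mathrm dJ+\mathrm dJ^\top)^2\big]=(k+1)\operatorname{Tr}(M\Sigma_1M^\top)\,\mathrm d\tau.$$

Itô's formula gives the first identity.

By concavity of the logarithm,

$$\mathcal L\log\operatorname{Tr}S\le d\operatorname{Tr}Q/\operatorname{Tr}S\le d\|\Sigma_1\|\|P\|_F^2.$$

Moreover, $\|P\|_F^2=\operatorname{Tr}(\Lambda M^\top)\le C\|M\|_F$. The last claim follows from $F=k\log\operatorname{Tr}G-\log\det G$. ∎

For a fixed unit vector $a\in\mathbb R^k$, define

$$\psi(\Phi)=k\log\|\Phi a\|-\tfrac12\log\det(\Phi^\top\Phi),\qquad\text{so that}\qquad|\psi|\le k\log\kappa. \tag{9}$$

If $\Lambda=\lambda I$ and $\Sigma_1=\sigma^2I$, then $Q=\lambda^2\sigma^2S$. Eq. (8) gives $\mathcal L\psi=k(k-1)\lambda^2\sigma^2/2$, and $\psi$ has a bounded rate of quadratic variation. Thus $\kappa$ grows exponentially, as claimed in Section 4.

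### A.4 Proof of Theorem 2

Write $\Gamma(f)$ for the rate of quadratic variation of $f$, summed over entries if $f$ is a matrix. We add a bounded correction to $F$ to obtain a Lyapunov function.

**Step 1: the kernel process.** Eq. (3) can be written as $\mathrm dR=\mathrm dZ\,R$, where

$$\mathrm dZ=\mathrm dB\,\Sigma_1^{1/2}M^\top+(d-k)XA\,\mathrm d\tau,\qquad A=\Lambda M^\top,\qquad A^\top X+XA=M\Sigma_1M^\top.$$

Indeed, $A=RHR^{-1}$ and $X=R^{-\top}\mathcal X_R(Q)R^{-1}$. These coefficients are smooth functions of $\hat G$, so $\hat G$ is a diffusion. It is elliptic because $M$ is invertible and $Z\mapsto ZG+GZ^\top$ maps onto the symmetric matrices.

On each set $\{\|M\|_F\le r\}$, the coefficients of $Z$ are bounded and its covariance is bounded below, uniformly in $\kappa$. To see this, note that $\det M=\det\Lambda$, so $M^{-1}$ is bounded. The eigenvalues of $A$ are those of $H$. They are positive and bounded, with product $(\det\Lambda)^2$, so they are bounded below. The operator $X\mapsto A^\top X+XA$ therefore has bounded norm and determinant bounded below, and hence has a bounded inverse.

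**Step 2: $M$ fluctuates quickly near collapse.** Let $\omega=\operatorname{Tr}G\cdot\operatorname{Tr}G^{-1}$, so that $\kappa^2\le\omega\le k^2\kappa^2$. Itô's formula involves the first two derivatives at $Z=0$ under the substitution $G\mapsto(I+Z)G(I+Z)^\top$. For $\log\omega$, these derivatives are uniformly bounded. The matrix $M$ becomes

$$(I+Z)^{-\top}G^{-1}(I+Z)^{-1}\Lambda(I+Z)G(I+Z)^\top.$$

Its first two derivatives are $O(\omega)$, and the first is $[M,Z^\top]+G^{-1}[\Lambda,Z]G$. Consequently,

$$\Gamma(M)\le C\omega^2\|M\|_F^2\ \text{ everywhere},\qquad \|\mathcal LM\|\le C_r\omega\ \text{ on }\{\|M\|_F\le r\}. \tag{10}$$

Let $u_1,u_k$ be orthonormal top and bottom eigenvectors of $G$. Then

$$u_k^\top G^{-1}[\Lambda,Z]Gu_1=\kappa^2\big\langle Z,\ \Lambda u_ku_1^\top-u_ku_1^\top\Lambda\big\rangle.$$

The second matrix in the inner product vanishes only if $u_1$ and $u_k$ are eigenvectors of $\Lambda$ with the same eigenvalue. Assumption 1 excludes this, so by compactness its norm is at least $c$. The term $[M,Z^\top]$ is bounded by $2r\|Z\|_F$ on $\{\|M\|_F\le r\}$. By Step 1, there is therefore an $\omega_r$ such that

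$$\Gamma(M)\ge c_r\omega^2\quad\text{on }\{\|M\|_F\le r,\ \omega\ge\omega_r\}. \tag{11}$$

**Step 3: the correction.** Let $\mu=(1+\|M\|_F^2)^{1/2}$. As a function of $M$, it has gradient of norm at most one and Hessian at least $\mu^{-3}I$.

For levels $1\le r_1\le r_2$ to be chosen, take a smooth function $\chi$ with

$$0\le\chi'\le1,\qquad \chi'=1\text{ on }[0,r_2],\qquad \chi=0\text{ on }[2r_2,\infty),\qquad |\chi''|\le C/r_2.$$

The Hessian of $\chi(\mu)$ is at least $r_1^{-3}I$ on $\{\mu\le r_1\}$ and at least $-(C/r_2)I$ everywhere. For large $\omega$, Eqs. (10) and (11) give

$$\mathcal L\chi(\mu)\ge c_{r_1}\omega^2\mathbf 1_{\mu\le r_1}-C\omega^2\mu^2/r_2-C_{r_2}\omega.$$

Set $g=\chi(\mu)/\omega^2$, which is bounded. On its support the coefficients of $Z$ are bounded. There we have $\mathcal L\omega^{-2}=O(\omega^{-2})$, $\Gamma(\omega^{-2})=O(\omega^{-4})$ and $\Gamma(\chi(\mu))=O(\omega^2)$, with constants depending on $r_2$. The product rule gives, for large $\omega$,

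$$\mathcal Lg\ge c_{r_1}\mathbf 1_{\mu\le r_1}-C\mu^2/r_2-C_{r_2}/\omega,\qquad \Gamma(g)\le C_{r_2}/\omega^2. \tag{12}$$

**Step 4: the Lyapunov inequality.** By Lemma 1, we can fix constants such that $\mathcal LF\le C_0-3c_0\mu^2$. The martingale part of $\mathrm dF$ is $2\operatorname{Tr}[(k\hat G-I)\mathrm dJ]$, so $\Gamma(F)\le C_1\mu^2$. Make the following choices in order:

1. Choose $r_1$ with $c_0r_1^2\ge C_0+2$.
2. Set $\alpha=(C_0+2)/c_{r_1}$.
3. Choose $r_2\ge r_1$ with $\alpha C/r_2\le c_0$, where $C$ is the constant in Eq. (12).
4. Set $\varepsilon=c_0/C_1$.

Let $V=F-\alpha g$. For large $\omega$,

$$\mathcal LV+\tfrac\varepsilon2\Gamma(V)\le C_0-c_0\mu^2-(C_0+2)\mathbf 1_{\mu\le r_1}+O(1/\omega)\le-1.$$

Thus $W=e^{\varepsilon V}$ satisfies $\mathcal LW\le-\varepsilon W+C$ everywhere. By Eq. (4) and the boundedness of $g$, we have $c\kappa^{2\varepsilon}\le W\le C\kappa^C$.

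Now (R2) gives the stationary law and the convergence bound. Markov's inequality gives the tail bound, and positivity of the transition density gives positivity of the stationary density. Finally, $\hat G$ does not explode, so the coefficients of the linear equation $\mathrm dR=\mathrm dZ\,R$ are almost surely bounded on bounded time intervals. Hence $R$ exists and remains invertible for all time. ∎

### A.5 Proof of Theorem 3

The relative size of an update is governed by

$$\nu(\Phi)=\|P\Phi^\top\|/s_1.$$

We first show that $\nu$ is typically comparable to $\kappa$, and that a large $\nu$ triggers collapse. We then show that $\nu$ becomes large. Let $U$ denote an orthonormal basis of the column space of $\Phi$.

**Lemma 2.** (One-Step Estimates) *For every full-rank $\Phi$ and $\delta\in(0,1)$:*

1. $\Pr(s_1'\le\delta\eta\nu s_1)\le C\delta^{c}$.
2. $\Pr(s_1'\ge2\sqrt k\,s_1\text{ and }\nu'\le\delta\kappa')\le C\delta^c$.
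3. *If $U^\top TU\succeq\lambda I$ with $\lambda>0$, then* $\Pr(\nu'\ge c_\lambda\eta^6\kappa')\ge3/4$.

*Proof.* Part 1 is trivial if $\nu=0$. Otherwise, some component of $q$ is Gaussian with standard deviation at least $c\nu s_1$. Hence $\|q\|>\sqrt\delta\,\nu s_1$ except with probability $C\sqrt\delta$. Given $e$,

$$s_1'\ge\big\|\Phi q/\|q\|+\eta\|q\|x\big\|\ge\sqrt\delta\,\eta\|q\|$$

except with probability $C\sqrt\delta$. This proves part 1.

For the other parts, multiply $\Phi$ on the right by an orthogonal matrix so that its columns are $s_lu_l$, with the $u_l$ orthonormal. This changes none of the quantities involved. The columns of $\Phi'$ are then

$$w_l=s_l(u_l+\eta m_lx),\qquad m_l=u_l^\top m.$$

Let $w_l^*$ be their dual basis within their span, so that $P'_{ij}=w_i^{*\top}Tw_j$.

*Reduction to one entry.* Let $w_j$ be the longest column, so $\|w_j\|\ge s_1'/\sqrt k$. From $\sum_lw_lw_l^{*\top}=\Pi'$ and $\|w_l\|\|w_l^*\|\ge1$, we get

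$$\|w_j\|\|w_j^*\|\le2\sum_{l\ne j}\|w_l\|\|w_l^*\|,\qquad\text{and hence}\qquad\|w_j^*\|\le2\sum_{l\ne j}\|w_l^*\|.$$

Therefore some $i\ne j$ has $\|w_i^*\|\ge c/s_k'$. Every encoder satisfies $\|P\|_F^2=\langle P\Phi^\top,\Phi^+T\rangle\le C\nu\kappa$. Together these give

$$\frac{\nu'}{\kappa'}\ge c\left(\frac{w_i^{*\top}Tw_j}{\|w_i^*\|\|w_j\|}\right)^2. \tag{13}$$

*Reduction to a cubic form.* Condition on $e$, and fix any pair $i\ne j$ with $m_j\neq0$. The vector $y=x+u_j/(\eta m_j)$ is parallel to $w_j$. For $l\ne j$, the vectors

$$v_l=u_l-\frac{m_l}{m_j}u_j=\frac{w_l}{s_l}-\frac{m_l}{m_j}\frac{w_j}{s_j}$$

are linearly independent and do not depend on $x$.

Let $E$ be the span of the $v_l$ with $l\notin\{i,j\}$, and let a bar denote projection onto $E^\perp$. Set $b=\bar v_i/\|\bar v_i\|$. The vector $w_i^*$ is parallel to the component of $b$ orthogonal to $E+\mathbb Ry$. Thus

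$$\frac{|w_i^{*\top}Tw_j|}{\|w_i^*\|\|w_j\|}\ge\frac{|p(y)|}{\|y\|^3},\qquad p(y)=\big\langle Ty,\ \|\bar y\|^2b-(b^\top y)\bar y\big\rangle. \tag{14}$$

*The cubic form is nonzero.* Suppose $p\equiv0$. Taking $y\perp b$ shows that $Tb=\lambda_0b$ for some $\lambda_0$. Then

$$p(y)=-(b^\top y)\,\bar y^\top(T-\lambda_0I)y,$$

so $\bar y^\top(T-\lambda_0I)y=0$ for all $y$. Since $T$ is symmetric, it equals $\lambda_0I$ on $E^\perp$, which has dimension $d-k+2$. This contradicts Assumption 1, under which the nonzero eigenvalues are simple and the kernel has dimension at most $d-k$.

By compactness of the set of pairs $(E,b)$, the coefficient norm of $p$ is at least $c$. Given $e$, the vector $y$ is Gaussian with covariance at least $cI$. The degree-three Hermite component of $p(y)$ does not depend on its mean, so $\mathbb E[p(y)^2\mid e]\ge c$. By (R3) and a union bound, with probability at least $1-C\zeta^{1/3}$ we have $|p(y)|\ge\zeta$ for all the pairs $(i,j)$ simultaneously.

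It remains to bound $\|y\|$. If $s_1'\ge2\sqrt k\,s_1$, the longest column satisfies $\eta|m_j|\|x\|\ge1$, so $\|y\|\le2\|x\|$. Eqs. (13) and (14) give $\nu'/\kappa'\ge c\zeta^2/\|x\|^6$. Taking $\zeta=\delta^{1/4}$ proves part 2.

In part 3, the variable $m_j=\sum_l(u_j^\top Tu_l)(s_l/s_j)^2u_l^\top e$ is Gaussian with variance at least $c\lambda^2$. With probability at least $3/4$, we therefore have $\|x\|\le C$, all $|m_j|\ge c_\lambda$, and all $|p(y)|\ge c$. On this event $\|y\|\le C_\lambda/\eta$, which proves part 3. ∎

**Lemma 3.** (Runaway) *There is an integer $n_1$, independent of $\eta$, with the following property. Set $\nu_*=\eta^{-n_1}$, and suppose $\nu(\Phi_0)\ge\nu_*$. Then there is a stopping time $\sigma\ge1$ with*

$$\Pr(\sigma=\infty)\ge\tfrac12,\qquad \mathbb E[\sigma\mathbf 1_{\sigma<\infty}]\le C,$$

*such that $t_*=0$ on the event $\{\sigma=\infty\}$.*

*Proof.* Let $\sigma$ be the first $t\ge1$ at which the step from $\Phi_{t-1}$ to $\Phi_t$ falls in one of the exceptional events of parts 1 and 2 of Lemma 2, with $\delta=e^{-ht}$. Then $\Pr(\sigma=t)\le Ce^{-cht}$. A sufficiently large constant $h$ gives both bounds on $\sigma$.

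Work on $\{\sigma=\infty\}$. Let $\Delta_t=\log\big(s_1(\Phi_t)/s_1(\Phi_{t-1})\big)$ for $t\ge1$, and $\Delta_t=0$ for $t\le0$. Each update has rank at most one, so interlacing gives $s_{i+1}(\Phi_t)\le s_i(\Phi_{t-1})$. Therefore

$$\log\frac{s_1(\Phi_t)}{s_2(\Phi_t)}\ge\Delta_t,\qquad \log\kappa_t\ge\sum_{j=0}^{k-2}\Delta_{t-j}. \tag{15}$$

Put $D=\log(1/\eta)+2h$. We have $\Delta_1\ge\log\nu_*-D$. Whenever $\Delta_t\ge\log(2\sqrt k)$, we also have $\nu_t\ge e^{-ht}\kappa_t$, and hence

$$\Delta_{t+1}\ge\sum_{j=0}^{k-2}\Delta_{t-j}-D(t+1). \tag{16}$$

Let $f_t$ solve the homogeneous recursion with $f_1=1$ and $f_t=0$ for $t\le0$. By induction, $c\varphi^t\le f_t\le\varphi^t$ for $t\ge1$. If Eq. (16) has held at all times before $t$, then

$$\Delta_t\ge\Delta_1f_t-D\sum_{j=2}^tjf_{t-j+1}\ge\varphi^t(c\Delta_1-CD).$$

Here we used $\sum_jj\varphi^{-j}<\infty$, which requires $k\ge3$. For large $n_1$, the last factor is at least $\log(2\sqrt k)>1$. By induction, Eq. (16) holds at every time and $\Delta_t\ge\varphi^t$. Eq. (15) completes the proof. ∎

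**Lemma 4.** (Trigger) *Let $T\succ0$, and fix $\varepsilon_0>0$ and an integer $n$. If $\kappa\le\eta^{-n}$ and $\eta\|M\|\ge\varepsilon_0$, then $\Pr(\nu'>\nu_*)\ge\eta^{C_{n,\varepsilon_0}}$.*

*Proof.* Normalize $s_1=1$. We first find a bounded pair $(x,e)$ that makes $\nu'$ arbitrarily large.

The range of $M$ is the column space of $\Phi$. Thus the vectors $m=Me$ with $\|e\|<2$ and $\eta\|m\|>\varepsilon_0$ form a nonempty open subset of that space. For some such $m$, the subspace $E_m=\operatorname{col}\Phi\cap m^\perp$ is not $T$-invariant. Otherwise $U^\top TU$ would have an open set of eigenvectors and would be scalar. Then $T$ would be scalar on $E_m$, which has dimension $k-1\ge2$, contrary to Assumption 1.

Choose such an $m$ and a unit vector $b\perp E_m$ with $Tb\not\perp E_m$. For small $\delta>0$, set

$$x=\frac{-m+\delta b}{\eta\|m\|^2},$$

so that $\|x\|<2/\varepsilon_0$. By Eq. (5),

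$$\Phi'=\Phi_\circ+\frac{\delta}{\|m\|^2}bq^\top,\qquad \Phi_\circ=\Big(I-\frac{mm^\top}{\|m\|^2}\Big)\Phi.$$

The column space of $\Phi_\circ$ is $E_m$, and that of $\Phi'$ is $E_m+\mathbb Rb$. From $b^\top\Phi'=\delta q^\top/\|m\|^2$ we obtain $q^\top\Phi'^+=\|m\|^2b^\top/\delta$. Hence

$$q^\top P'\Phi'^\top=\frac{\|m\|^2}{\delta}\,b^\top T\Phi'\Phi'^\top.$$

Since $b^\top T\Phi_\circ\Phi_\circ^\top\ne0$, we have $\nu'\to\infty$ as $\delta\to0$.

Call $(x,e)$ successful if $\|x\|<2/\varepsilon_0$, $\|e\|<2$, and $\Phi'$ has full rank with $\nu'>\nu_*$. Let $r(\eta)$ be the supremum of the radii $r\le1$ such that, for every normalized $\Phi$ satisfying the hypotheses, the successful pairs contain a ball of radius $r$.

Success is an open condition in $(\eta,\Phi,x,e)$. For each $\eta_0>0$, the admissible pairs $(\eta,\Phi)$ with $\eta\in[\eta_0,1/2]$ form a compact set. Thus $r$ is bounded away from zero on each such interval. The function $r$ is semialgebraic, so (R4) gives $r(\eta)\ge\eta^{C}$. The density of $(x,e)$ is bounded below on bounded sets, so success has probability at least $c\,r(\eta)^{2d}$. The constants in this paragraph may depend on $n$ and $\varepsilon_0$. ∎

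**Lemma 5.** (Escape) *If $T\succ0$, then from any full-rank encoder the expected time to reach $\{\nu\ge\nu_*\}$ is at most $\eta^{-C}$.*

*Proof.* Let $\lambda=\lambda_{\min}(T)$. The matrix $M$ has the eigenvalues of $U^\top TU$ among its own, so $\|M\|\ge\lambda$. Choose $K$ to be a fixed integer power of $1/\eta$ such that $c_\lambda\eta^6K\ge\nu_*$. By part 3 of Lemma 2, with probability at least $3/4$ one step leads to $\nu\ge\nu_*$ or to $\kappa\le K$. We therefore consider a start with $\kappa\le K$.

*An exponential submartingale.* Put $\epsilon=\eta\|M\|$ and $\rho=\eta\|x\|\|m\|$. If $\rho\le1/2$, then Eq. (5) gives $\kappa/3\le\kappa'\le3\kappa$. For the function $\psi$ of Eq. (9), Eqs. (5) and (6) also give

$$\psi'-\psi=\ell+O(\rho^2),\qquad \ell=\eta\,x^\top(kuu^\top-\Pi)m,\qquad u=\Phi a/\|\Phi a\|.$$

The vector $\Pi x$ is independent of $m$, and $kuu^\top-\Pi$ has singular values at least one on the column space. Hence $\mathbb E\ell=0$ and $\mathbb E\ell^2\ge c\epsilon^2$. Also, $|\ell|\le k\rho$ and $\mathbb E\rho^j\le C_j\epsilon^j$.

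For $\beta\ge2$, call a step regular if $\rho\le1/\beta$. On regular steps we expand the exponential. On the other steps we use $|1+\beta\ell+\beta^2\ell^2/2|\le C_\beta\rho^3$. This gives

$$\mathbb E\big[e^{\beta(\psi'-\psi)}\mathbf 1_{\rm regular}\big]\ge1+(c\beta^2-C\beta)\epsilon^2-C_\beta\epsilon^3.$$

Fix $\beta$ large and then $\varepsilon_0$ small. Whenever $\epsilon<\varepsilon_0$, the right side is at least $1+\epsilon^2\ge1+\lambda^2\eta^2$, and the step is regular with probability at least $1/2$.

Let $\sigma$ be the first time that $\epsilon\ge\varepsilon_0$ or $\kappa>3K$. Up to $\sigma$, the process

$$Y_t=e^{\beta\psi_t}(1+\lambda^2\eta^2)^{-t}\,\mathbf 1_{\text{the first }t\text{ steps are regular}}$$

is a submartingale. Whenever $Y_{t\wedge\sigma}\ne0$, we have $\kappa_{t\wedge\sigma}\le9K$. Eq. (9) therefore gives

$$K^{-\beta k}\le\mathbb EY_{t\wedge\sigma}\le(9K)^{\beta k}\Big[\Pr(\sigma\le t,\ \kappa_\sigma\le9K)+(1+\lambda^2\eta^2)^{-t}\Big].$$

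For $t=\lceil C\eta^{-2}\log(1/\eta)\rceil$, the probability on the right is at least $\frac12(9K^2)^{-\beta k}\ge\eta^C$.

*The final step.* On this event there are two cases. If $\epsilon_\sigma\ge\varepsilon_0$, Lemma 4 applies. Otherwise $\kappa_\sigma>3K$, and with probability at least $1/4$ the next step is regular and satisfies part 3 of Lemma 2. It then has $\kappa'\ge K$, and so $\nu'\ge\nu_*$.

Thus, from any encoder, the chain reaches $\{\nu\ge\nu_*\}$ within $t+2$ steps with probability at least $\eta^C$. The Markov property gives the bound on the expected time. ∎

**Proof of Theorem 3, part 1.** Wait until $\nu\ge\nu_*$ and apply Lemma 3. If its stopping time is finite, start again from that time. Each attempt succeeds with conditional probability at least $1/2$, so the expected number of attempts is at most two. By Lemmas 3 and 5, the expected time spent waiting or failing in each attempt is at most $\eta^{-C}+C$. The onset $t_*$ is no later than the start of the successful runaway. Hence $\mathbb Et_*\le\eta^{-C}$ after increasing $C$. ∎

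**Proof of Theorem 3, part 2.** Fix $\eta$ and $\lambda>0$. We show that the probability of reaching $\{\nu\ge\nu_*\}$ is bounded below over all encoders with $U^\top TU\succeq\lambda I$.

*Reduction to a compact set.* After one step, the column space is $E_m+\mathbb Ry$, where $E_m=\operatorname{col}\Phi\cap m^\perp$ and $y=x+m/(\eta\|m\|^2)$. If $O$ is an orthonormal basis of $E_m$, then

$$\det(U'^\top TU')\ge\det\big([O,y]^\top T[O,y]\big)/\|y\|^2.$$

The numerator is a quadratic form in $y$ whose value at $m/\|m\|$ is at least $\lambda^k$. The Gaussian vector $m$ has a component of variance at least $c\lambda^2$, so $\|y\|$ is bounded in probability, uniformly in $\Phi$. By (R3), there is a $\lambda'=\lambda'(\lambda,\eta)>0$ such that $U'^\top TU'\succeq\lambda'I$ with probability at least $3/4$.

Combine this with part 3 of Lemma 2. With probability at least $1/2$, either $\nu'\ge\nu_*$, or the normalized encoder lies in the compact set

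$$\mathcal K=\big\{s_1=1,\ \ \kappa\le\nu_*/(c_\lambda\eta^6),\ \ U^\top TU\succeq\lambda'I\big\}.$$

*Accessibility from the compact set.* The open set $\{\nu>\nu_*\}$ is nonempty. It contains $[u_1,\dots,u_{k-1},\delta u_k]$ for small $\delta$, whenever the $u_l$ are orthonormal and $u_k^\top Tu_1\ne0$.

Given $\Phi\in\mathcal K$ and a target $\Psi$, let $\Phi^{(j)}$ take its first $j$ columns from $\Psi$ and the rest from $\Phi$. Each $\det(\Phi^{(j)\top}T\Phi^{(j)})$ is a polynomial in $\Psi$ that is nonzero at $\Psi=\Phi$. We can therefore choose $\Psi\in\{\nu>\nu_*\}$ so that all these determinants are nonzero.

At each $\Phi^{(j)}$ the predictor is invertible, so every rank-one update lies in the support of Eq. (5). By continuity, $\Pr(\nu_k>\nu_*)>0$. This probability is lower semicontinuous in the initial encoder by Fatou's lemma, so it is bounded below on $\mathcal K$.

*Conclusion.* By Lemma 3, the conditional probability of $\{t_*<\infty\}$ is bounded below at every time with $U_t^\top TU_t\succeq\lambda I$. By Lévy's zero–one law, $t_*<\infty$ almost surely on the event that there are infinitely many such times. Taking $\lambda=1,\frac12,\frac13,\dots$ completes the proof. ∎
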